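# SPARSE SIR: LINK-BY-LINK COMPUTATIONAL OPTIMALITY UNDER PLANTED CLIQUE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sliced inverse regression (SIR) is fast and needs a sample size nearly linear in the number $s$ of relevant predictors, but it can miss part of the central subspace. We study whether any efficient method can do better, assuming the partite planted clique hypotheses of Brennan and Bresler in nonuniform form. Let the predictors be Gaussian, with polynomially bounded dimension $p\ge s^{2+\epsilon}$ and unknown covariance of condition number at most $s^{\epsilon}$, and let $s^{1+2\epsilon}\le n\le s^{2-\epsilon}$. For every fixed, suitably smooth link of structural dimension $d$, the best worst-case correlation risk attainable in polynomial time tends to $1-d_*/d$, where $d_*$ is the number of directions found by iterating SIR. Exhaustive search is consistent in the same regime. For a single index of strength $\tau\le s^{-\epsilon}$, identity covariance and $p\ge s^2/\tau^2$, we obtain the computational lower bound $\min(s/\lambda,s^2/\tau^4)$ on the sample size, up to a factor $s^\epsilon$, where $\lambda$ is the SIR eigenvalue. It is sharp for sparse phase retrieval and symmetric mixtures of sparse regressions, including signal levels left open by earlier reductions.

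*Key words and phrases.* Sliced inverse regression, sufficient dimension reduction, sparsity, average-case reduction.

## 1. Introduction

A regression with many more predictors than observations is tractable only when the response depends on few features of the predictors. Sufficient dimension reduction takes these features to be linear. For a response $Y$ and a predictor $X\in\mathbb R^p$, it seeks $\beta\in\mathbb R^{p\times d}$, with $d$ as small as possible, such that

$$Y\perp\!\!\!\perp X\mid \beta'X .$$

The span of $\beta$ is the central subspace. It is sparse if $\beta$ has at most $s$ nonzero rows.

SIR (Li (1991)) estimates this space from the conditional mean of $X$ given $Y$. Its sparse versions are well understood under the coverage condition, which requires the conditional mean to reveal every direction; see Lin, Zhao and Liu (2019), Tan, Shi and Yu (2020), Lin et al. (2021) and Huang, Tian and Lin (2023). Coverage fails for symmetric links. This failure motivated sliced average variance estimation (SAVE; Cook and Weisberg (1991)), directional regression (Li and Wang (2007)) and many other methods.

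Tan, Shi and Yu (2020) raised the possibility of a trade-off between accuracy and computation for sparse SIR. The guarantees for their tractable estimators require a sample size quadratic in $s$, while those for exhaustive search require only a linear one. They gave no lower bound for efficient procedures, and left SAVE and directional regression for future work. Behind both matters lies one question: *for a given regression, which part of the central subspace can be found efficiently from far fewer than $s^2$ observations?* Under the conditions below, the answer is the part found by iterating SIR.

### 1.1. Loss function

Let $\Sigma=\mathrm{Cov}(X)$ and normalize $\beta'\Sigma\beta=I_d$. For $\widehat\beta\in\mathbb R^{p\times d}$ we use the correlation loss of Tan, Shi and Yu (2020), written as

$$L_\rho(\widehat\beta,\beta)=1-\frac1d\big\|P_{\Sigma^{1/2}\widehat\beta}\,\Sigma^{1/2}\beta\big\|_{\mathrm F}^2 .$$

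It measures partial recovery: an estimator that finds $j$ directions and is uncorrelated with the others has loss $1-j/d$.

### 1.2. Main contributions

Reductions from planted clique are the usual evidence for computational barriers in sparse principal components and canonical correlations (Berthet and Rigollet (2013), Gao, Ma and Zhou (2017)). For index models with a general link, the known lower bounds concern restricted algorithms, namely statistical queries and low-degree polynomials. See Damian et al. (2024), Damian, Lee and Bruna (2025) and, for sparse models, Fan et al. (2018), Arpino and Venkataramanan (2023) and Chen et al. (2026).

Reductions are known in special cases. Song, Zadik and Bruna (2021) treat periodic links whose frequency grows with the dimension. Brennan and Bresler (2020) establish the barrier $n\approx s^2/\tau^4$ for symmetric mixtures of sparse regressions with signal strength $\tau$, provided that $s=o(n^{1/6})$. At the barrier, this restricts $\tau$ to about $1/s$ or less. Lou, Bresler and Pananjady (2025) transfer that result to a class of even links, including phase retrieval. They mark the rest of the conjectured hard region as open (their Figure 1).

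We prove three kinds of results for Gaussian predictors of sufficiently large polynomial dimension. The lower bounds are conditional on the hypotheses in Section 3.1.

(i) *Fixed links.* For every regular link and $n\le s^{2-\epsilon}$, no efficient estimator improves on iterated SIR in limiting worst-case risk, when $\Sigma$ is unknown and its condition number may reach $s^\epsilon$. The link may be known, and its noise level is fixed. If the index is observed through Gaussian noise, a bounded condition number suffices.

(ii) *Weak coverage.* For single-index links of the latter kind and $n\le s^{2-\epsilon}$, the threshold for efficient estimation is $n\lambda\approx s$, where $\lambda$ is the SIR eigenvalue. This holds link by link, even when exhaustive search needs only about $s$ observations.

(iii) *Identity covariance.* We extend the barrier $s^2/\tau^4$ to all $\tau\le s^{-\epsilon}$, for $p\ge s^2/\tau^2$. For links that are not even it becomes $\min(s/\lambda,s^2/\tau^4)$.

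A by-product is hardness of negatively spiked sparse principal components, for spikes of size at most $s^{-\epsilon}$, under the ordinary planted clique hypothesis.

To the best of our knowledge, two steps of the reductions are new. The first multiplies the input by a matrix of draws from the inverse regression distribution. The hidden clique selects one draw for each observation, and the norm of the matrix is governed by the SIR eigenvalue. The second lowers the variance of Gaussian vectors in the hidden direction by one random multiplication. It replaces the inverse Wishart approximation behind the restriction $s=o(n^{1/6})$. Ingredients taken from earlier work are credited where they are used.

### 1.3. Organization of the paper

Section 2 defines the iterated SIR space and the links considered. Section 3 states the lower bounds, and Section 4 gives estimators that match them. Section 5 discusses what remains open. The proofs of the theorems are in the Appendices.

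### 1.4. Notation

We write $A'$ for the transpose and $P_A$ for the orthogonal projection onto a subspace or the span of a matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|b\|_\Sigma^2=b'\Sigma b$. A random vector or matrix is *standard* if its entries are independent $N(0,1)$. Limits are taken as $s\to\infty$, with $d$ and $\epsilon\in(0,1)$ fixed. Throughout, $p\ge s$, and $n$ and $p$ are bounded by a fixed power of $s$. Constants $c,C$ may change from line to line.

## 2. A general formulation

### 2.1. SIR revisited

A *link* is a distribution $\Pi$ of $(Z,Y)$ with $Z\sim N(0,I_d)$. It has structural dimension $d$ if $Y\perp\!\!\!\perp Z\mid P_{\mathcal V}Z$ holds for no proper subspace $\mathcal V$. Put

$$\lambda(\Pi)=\mathbb E\|\mathbb E(Z\mid Y)\|^2 .$$

For $d=1$ this is the SIR eigenvalue.

Directions already found can be joined to the response, and SIR can then be run again. Starting from $\mathcal V_0=\{0\}$, define

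$$\mathcal V_{t+1}=\mathrm{span}\ \mathrm{Cov}\{\mathbb E(Z\mid Y,P_{\mathcal V_t}Z)\},\qquad \mathcal V_*=\mathcal V_d,\qquad d_*=\dim\mathcal V_* .$$

We call $\mathcal V_*$ the *iterated SIR space*. It is the first-order part of the decompositions of Troiani et al. (2025) and Damian, Lee and Bruna (2025).

**Lemma 1.** *$\mathcal V_*$ is the smallest subspace $\mathcal V$ such that $\mathbb E(Z\mid Y,P_{\mathcal V}Z)\in\mathcal V$ almost surely.*

*Proof.* Let $\Phi(\mathcal V)$ be the smallest subspace containing $\mathbb E(Z\mid Y,P_{\mathcal V}Z)$ almost surely, so that $\mathcal V_{t+1}=\Phi(\mathcal V_t)$. By the tower property, $\Phi$ preserves inclusion. Hence the $\mathcal V_t$ increase and $\Phi(\mathcal V_d)=\mathcal V_d$. If $\Phi(\mathcal V)\subseteq\mathcal V$, induction gives $\mathcal V_t\subseteq\mathcal V$ for all $t$. ∎

For example, with independent Gaussian noise $\varepsilon$, the link $Y=Z_1Z_2+\varepsilon$ has $d_*=0$, and $Y=Z_1+Z_2^2+\varepsilon$ has $d_*=1$. For a binary response with $\mathbb P(Y=1\mid Z)=\frac12+\frac14\sin Z_1+\frac18\sin Z_1\sin Z_2$, SIR finds one direction and a second pass finds the other.

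### 2.2. Two classes of links

A family of positive densities $q(y\mid z)$, $z\in\mathbb R^d$, with respect to a $\sigma$-finite measure $\nu$ is *regular* if it is infinitely differentiable in $z$ and, for every multi-index $\omega$ and every $t\ge1$, there is $C$ with

$$\int\Big|\frac{\partial_z^\omega q(y\mid z)}{q(y\mid z)}\Big|^t q(y\mid z)\,d\nu(y)\le Ce^{C\|z\|}. \tag{1}$$

A link is regular if $Y\mid Z$ has such a density. This covers $Y=f(Z)+\varepsilon$ with Gaussian noise of any fixed positive variance, and logistic regression on $f(Z)$, whenever each derivative of $f$ grows at most exponentially.

A link is *$\tau$-smoothed*, for $0<\tau<1$, if $Y$ is drawn from an arbitrary Markov kernel applied to

$$U=\tau Z+\sqrt{1-\tau^2}\,\xi ,$$

where $\xi$ is standard and independent of $Z$. Equivalently, $Z=\tau U+\sqrt{1-\tau^2}\,\zeta$ with $\zeta$ standard and independent of $(U,Y)$. In particular,

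$$\lambda(\Pi)=\tau^2\,\mathbb E\|\mathbb E(U\mid Y)\|^2. \tag{2}$$

## 3. Computational lower bounds

### 3.1. Parameter space and hypotheses

Let $\mathcal P(\Pi;s,p,\kappa)$ consist of the distributions of $(X,Y)$, with $Y$ real, such that:

- $X\sim N(0,\Sigma)$ with $I_p\preceq\Sigma\preceq\kappa I_p$;
- $\beta'\Sigma\beta=I_d$, and $\beta$ has at most $s$ nonzero rows;
- $Y\perp\!\!\!\perp X\mid\beta'X$, and $(\beta'X,Y)\sim\Pi$.

For an estimator based on $n$ independent observations, let

$$R(\widehat\beta)=\sup_{\mathcal P(\Pi;s,p,\kappa)}\mathbb E\,L_\rho(\widehat\beta,\beta).$$

The supremum does not range over links.

An algorithm is *efficient* if it runs in polynomial time, with real arithmetic counted at unit cost. It may be randomized and may receive polynomially many advice values that depend on the parameters but not on the input. By averaging, a test of this kind may also use polynomially many auxiliary random variables with any joint distribution independent of the input.

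Each hypothesis below concerns a graph whose edges are independent fair bits under the null. It asserts that, for every fixed $\delta>0$, every efficient test has advantage tending to zero as the graph grows. The advantage is the difference between the probabilities of reporting a clique under the alternative and under the null.

- **(PC)** There are $N$ vertices. Under the alternative, a uniform set of $K\le N^{1/2-\delta}$ vertices forms a clique.
- **(PC-P)** The vertices lie in $K\le\ell^{1-\delta}$ known parts of size $\ell$. Under the alternative, one uniform vertex from each part is chosen, and these vertices form a clique.
- **(PC-B)** The graph is bipartite. Its rows lie in $K\le\ell^{1-\delta}$ known parts of size $\ell$, and it has $N$ columns, with $N$ and $\ell$ polynomially related. Under the alternative, one uniform row from each part is joined to every member of a uniform set of $k\le N^{1/2-\delta}$ columns.

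The first is the ordinary planted clique conjecture. The other two are the $k$-PC and $k$-BPC conjectures of Brennan and Bresler (2020). All three are taken here in nonuniform form.

### 3.2. Lower bounds with unknown covariance

**Theorem 1 (Fixed link).** *Assume (PC-B), $p\ge s^{2+\epsilon}$ and $n\le s^{2-\epsilon}$. Let $\Pi$ be a fixed link such that either*

1. *$\Pi$ is regular and $\kappa\ge s^\epsilon$; or*
2. *$\Pi$ is $\tau$-smoothed for a fixed $\tau$, and $\kappa\ge(1-\tau^2)^{-1}$.*

*Then every efficient estimator satisfies*

$$\liminf R(\widehat\beta)\ge1-d_*/d .$$

The next result lets the link vary with $s$, so that coverage may be weak without being absent.

**Theorem 2 (Weak coverage).** *Assume (PC-B), $p\ge s^{2+\epsilon}$ and $d=1$. Fix $\tau\in(0,1)$ and $\kappa\ge(1-\tau^2)^{-1}$. For any sequence of $\tau$-smoothed links, with $\lambda=\lambda(\Pi)$, if*

$$n\le s^{-\epsilon}\min(s/\lambda,\ s^2),$$

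*then $R(\widehat\beta)\to1$ for every efficient estimator.*

### 3.3. Lower bounds with identity covariance

**Theorem 3 (Standard Gaussian predictors).** *Assume (PC-P). Let $d=1$, $\kappa=1$, $\tau\le s^{-\epsilon}$ and $p\ge s^2/\tau^2$. Suppose that the links are $\tau$-smoothed, or that $Y\mid Z\sim q(\cdot\mid\tau Z)$ for a fixed regular family $q$. If*

$$n\le s^{-\epsilon}\min(s/\lambda,\ s^2/\tau^4),\qquad\lambda=\lambda(\Pi),$$

*then $R(\widehat\beta)\to1$ for every efficient estimator.*

**Remark 1.** Phase retrieval, $Y=(\tau Z)^2+\varepsilon$, and the symmetric mixture $Y=\pm\tau Z+\varepsilon$ both have $\lambda=0$. The first comes from a regular family and the second is $\tau(1+\tau^2)^{-1/2}$-smoothed, so Theorem 3 applies to both. It allows much stronger signals than Brennan and Bresler (2020) and Lou, Bresler and Pananjady (2025). On the other hand, it uses the graph hypothesis in place of the bipartite one, and its requirement on $p$ grows as $\tau$ decreases.

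For predictors that are normal within slices, as in Tan, Shi and Yu (2020), the ordinary hypothesis suffices.

**Theorem 4 (Spikes of either sign).** *Assume (PC) and $p\ge s^{2+\epsilon}$. Let $Y$ take finitely many values, and let $X\mid Y=y\sim N(0,I_p+\theta_y\beta\beta')$ with $\max_y|\theta_y|\le\theta\le s^{-\epsilon}$. If $n\theta^2\le s^{2-\epsilon}$, every efficient estimator $\widehat\beta\in\mathbb R^p$ satisfies*

$$\inf_\beta\mathbb E\|P_{\widehat\beta}\beta\|^2\to0,$$

*where the infimum is over $s$-sparse unit vectors.*

Taking $\theta_y\equiv-\theta$ gives the negatively spiked model. Two equally likely slices with $\theta_y=\pm\theta$ give the basic SAVE model with $\Sigma=I_p$.

## 4. Iterated sparse SIR estimator

### 4.1. Estimator and upper bounds

For a transformed response $T$ and a radius $R_1$, define

$$\widehat b(T)\in\operatorname*{argmin}_{\|b\|_1\le R_1}\sum_i(T_i-b'X_i)^2. \tag{3}$$

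Such regressions underlie the methods of Plan and Vershynin (2016) and Lin, Zhao and Liu (2019).

Fix an integer $L$, let $\mathcal G_L=\{i2^{-L}:|i|\le4^L\}$, and divide the sample into $2d$ folds of nearly equal size. Start with an empty matrix $\widehat B$ and repeat the following steps for $j=1,\dots,d$.

*Step 1.* On a new fold, compute (3) with $R_1=\sqrt s$ for each slice indicator $T=\mathbf 1\{Y\le y,\ \widehat B'X\le z\}$, where $(y,z)\in\mathcal G_L^j$.

*Step 2.* In the inner product given by the sample covariance of another new fold, remove from each solution its projection on $\widehat B$.

*Step 3.* Normalize the longest residual and append it to $\widehat B$. Append zero if all residuals have length zero.

Call the result $\widehat\beta^\star$. It is efficient and uses neither $\Sigma$ nor $\Pi$.

**Theorem 5 (Upper bounds for a fixed link).** *Let $\Pi$ be any fixed link.*

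1. *If $n/(\kappa s\log p)\to\infty$, then $\limsup R(\widehat\beta^\star)\le1-d_*/d$ for every fixed $L\ge L_0(\Pi)$.*
2. *If $\Pi$ has structural dimension $d$ and $n/(s\log p)\to\infty$, then some estimator, which uses $\Pi$ and exhaustive search, has $R(\widehat\beta)\to0$.*

Theorems 1 and 5 give our main conclusion.

**Corollary 1.** *Assume (PC-B). Let $\Pi$ be a fixed regular link of structural dimension $d$, and let*

$$\kappa=s^\epsilon,\qquad p\ge s^{2+\epsilon},\qquad s^{1+2\epsilon}\le n\le s^{2-\epsilon}.$$

*The minimax risk tends to zero. The smallest limiting risk of an efficient estimator is $1-d_*/d$, and $\widehat\beta^\star$ attains it for $L\ge L_0(\Pi)$.*

### 4.2. Weak signals

Let $d=1$ and $g(y)=\mathbb E(Z\mid Y=y)$. In this subsection the link is known and the values $g(Y_i)$ are supplied with the data. Theorems 2 and 3 remain valid with this information, because their proofs allow vector responses.

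**Theorem 6 (Upper bounds for a single index).** *For any sequence of links with $d=1$, some efficient estimator has $R(\widehat\beta)\to0$ if either*

1. *$\kappa$ is bounded and $n\ge s^{1+\epsilon}/\lambda$; or*
2. *$\kappa=1$, $|\mathbb E[(Z^2-1)\mathbf 1\{Y\le y_0\}]|\ge c\tau^2$ for some $y_0$, and $n\ge s^{2+\epsilon}/\tau^4$.*

**Remark 2.** For $Y\mid Z\sim q(\cdot\mid\tau Z)$, the moment in part 2 equals $\tau^2\mathbb EF''(\tau Z)$, where $F(z)=\int_{y\le y_0}q(y\mid z)\,d\nu$. Hence Theorem 3 is sharp, up to factors $s^\epsilon$, whenever $F''(0)\ne0$ for some $y_0$. This includes both examples of Remark 1.

**Remark 3.** Let $Y=\pm U$, where the sign is independent with mean $\delta$ and $\tau$ is fixed. Then $\lambda=\tau^2\delta^2$. Theorem 5 applied to $|Y|$ shows that $n\gg s\log p$ suffices for every $\delta$. By Theorems 2 and 6, efficient estimation below the quadratic sample size has threshold $s/\delta^2$. The SIR eigenvalue thus measures computational difficulty even where it does not measure statistical difficulty.

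**Remark 4.** The factor $1/\lambda$ agrees with Lin et al. (2021). Tan, Shi and Yu (2020) state $1/\lambda^2$ for their model. The last display of their Appendix uses $\lambda+2\lambda^3\le2\sqrt2\lambda^2$, whereas the reverse inequality holds. We do not use that result.

## 5. Discussion

The coverage condition is usually viewed as a weakness of SIR. Under the hypotheses and in the regimes above, its iterated form is necessary for any efficient method to be uniformly consistent with a subquadratic sample.

The lower bounds are conditional, are worst-case over $(\beta,\Sigma)$, and identify sample sizes only up to factors $s^\epsilon$. We treat fixed signal strength with unknown covariance, and identity covariance with vanishing signal strength. The case of identity covariance together with fixed signal strength remains open. So do two further questions: whether (PC) alone implies Theorems 1–3, and whether reductions can establish the larger barriers expected for fixed links when SAVE also fails.

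## APPENDIX A: PROOFS OF THEOREMS 1–4

All matrix dimensions below are polynomially bounded in $s$. Put $\mu=1/\log s$.

### A.1. Two standard devices

We first turn bits into Gaussian variables, as in Ma and Wu (2015). Let $\phi_\mu$ be the $N(\mu,1)$ density. Let $f_1$ be its normalized restriction to $\{\phi_\mu\le\frac32\phi_0\}$, whose complement has $\phi_\mu$-mass at most $e^{-c/\mu^2}$. For large $s$, $f_0=2\phi_0-f_1$ is a density.

Replace a bit $b$ by a draw from $f_b$. A fair bit becomes exactly $N(0,1)$. A forced one becomes $N(\mu,1)$ up to total variation $e^{-c\log^2s}$. These errors sum to $o(1)$, and we omit them from now on. The same construction works with $\sqrt2\mu$ in place of $\mu$.

The second device is the noise completion used in the dense Bernoulli rotations of Brennan and Bresler (2020). We need it for a random multiplier.

**Lemma 2.** *Let $A=\Theta+W$, with $\Theta$ fixed. Let $W,\widetilde W$ be independent standard matrices, jointly independent of a $\sigma$-field $\mathcal F$. Let $B$ be $\mathcal F$-measurable, and put $\bar B=B\mathbf 1\{\|B\|\le1\}$. Then*

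$$\bar BA+(I-\bar B\bar B')^{1/2}\widetilde W=\bar B\Theta+\Xi,$$

*where $\Xi$ is standard and independent of $\mathcal F$.*

*Proof.* Given $\mathcal F$, the columns of $\Xi$ are independent centered Gaussian vectors with covariance $\bar B\bar B'+I-\bar B\bar B'=I$. ∎

### A.2. Planting an arbitrary link

Let $(U,Y)$ have any distribution, possibly depending on $s$, with $U\sim N(0,I_r)$ for a fixed $r$ and $Y$ in a fixed Euclidean space. Put

$$\alpha=\mathbb E\|\mathbb E(U\mid Y)\|^2.$$

Suppose that the columns are divided into $r$ known groups. Group $a$ contains an unknown set $S_a$ of known size $s_0\asymp s$. Let $v_a=s_0^{-1/2}\mathbf 1_{S_a}$ and $V=(v_1,\dots,v_r)$.

**Lemma 3.** *Suppose that we observe the matrices*

$$A_k=\mu\sqrt{s_0}\,e_{j_k}(v_1+\dots+v_r)'+W_k,\qquad k=1,\dots,K,$$

*each with $\ell$ rows, where the $j_k$ are unknown and the $W_k$ are independent and standard. Assume, for a fixed $\eta>0$, that*

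$$\gamma^2(m+\ell+\alpha m\ell)\le s^{1-\eta}. \tag{4}$$

*Then we can efficiently produce a sample within total variation $o(1)$ of $Km$ independent copies of $(\gamma VU+\xi,Y)$, where $\xi$ is standard and independent of $(U,Y)$. The error is uniform in $V$ and the $j_k$.*

*Proof.* Independently for $k\le K$ and $i\le m$, draw $Y_{ki}$ from the distribution of $Y$. Then draw $U_{ki1},\dots,U_{ki\ell}$ independently from the distribution of $U$ given $Y=Y_{ki}$. Let $D_{ka}$ be the $m\times\ell$ matrix of the $a$th coordinates of the $U_{kij}$.

Apply Lemma 2 to the columns of $A_k$ in group $a$, with

$$B_{ka}=\frac{\gamma D_{ka}}{\mu\sqrt{s_0}}.$$

If all $\|B_{ka}\|\le1$, row $i$ of the $k$th output is $\gamma VU_{kij_k}+\xi_{ki}$. The $\xi_{ki}$ are independent standard vectors, independent of all the draws. The pairs $(U_{kij_k},Y_{ki})$ are independent copies of $(U,Y)$. It remains to show that all the norms are at most one with probability tending to one.

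Fix $k,a$ and write $D=D_{ka}=u\mathbf 1'+E$, where $u_i$ is the $a$th coordinate of $\mathbb E(U\mid Y=Y_{ki})$. We have $\mathbb Eu_i^2\le\alpha$, and all moments of $u_i$ are bounded by Jensen's inequality. Rosenthal's inequality for nonnegative summands gives, for fixed $t\ge1$,

$$\mathbb E\|u\|^{2t}\le C_t\{(m\alpha)^t+m\}. \tag{5}$$

Given the responses, $E$ has independent centered entries. Let $D^*$ be a conditionally independent copy of $D$. By Jensen's inequality, $\mathbb E\|E\|^{2t}\le\mathbb E\|D-D^*\|^{2t}$. Multiplying the entries of $D-D^*$ by independent random signs does not change its distribution.

An $m\times\ell$ matrix with independent centered entries bounded by $M$ has norm at most $CM(\sqrt m+\sqrt\ell+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin (2018), Theorem 4.4.5). Apply this to the signs, conditionally on $D,D^*$, with $M=\max_{ij}|D_{ij}-D^*_{ij}|$. Every entry of $D$ and $D^*$ is marginally $N(0,1)$, so $\mathbb EM^{2t}\le C_t(\log s)^t$. Thus

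$$\mathbb E\|E\|^{2t}\le C_t\{(m+\ell)\log s\}^t. \tag{6}$$

Take $t$ large in (5) and (6). Markov's inequality and a union bound give

$$\max_{k,a}\|D_{ka}\|^2\le s^{\eta/2}(m+\ell+\alpha m\ell)$$

with probability tending to one. By (4), this implies $\max_{k,a}\|B_{ka}\|^2\le Cs^{-\eta/2}\log^2s\le1$ for large $s$. ∎

### A.3. Changing the variance in the hidden direction

**Lemma 4.** *Suppose that we observe the $p_1\times p_1$ matrix $A=\mu s\,vv'+W$, with $v$ an unknown unit vector and $W$ standard. Let $\max_i|\theta_i|\le\theta\le1/2$, and assume that*

$$4\theta(\sqrt n+\sqrt{p_1})\le\mu s. \tag{7}$$

*Then we can efficiently produce, up to total variation $e^{-p_1/2}$, independent vectors with distributions $N(0,I+\theta_ivv')$, $i=1,\dots,n$.*

*Proof.* Put $h_i=\sqrt{1+2\theta_i}-1$, so that $|h_i|\le2\theta$. Draw a standard $n\times p_1$ matrix $G$ and let $B=\mathrm{diag}(h_i)G/(\mu s)$. By Gaussian concentration, $\|G\|\le2(\sqrt n+\sqrt{p_1})$ with probability at least $1-e^{-p_1/2}$. On that event, (7) gives $\|B\|\le1$.

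Add $G$ to the output of Lemma 2 and divide by $\sqrt2$. On the same event, the $i$th resulting vector is

$$\{(I+h_ivv')G_i+\Xi_i\}/\sqrt2 .$$

Since $\Xi$ is independent of $G$, the displayed vectors are independent and Gaussian. Their covariances are $I+(h_i+h_i^2/2)vv'=I+\theta_ivv'$. ∎

We next obtain the input of Lemma 4 from a graph, filling in the diagonal by a device of Brennan, Bresler and Huleihel (2019). Take a set of $s\ell$ vertices containing exactly $s$ clique vertices. Add $3s\ell$ new vertices, joined to all vertices by fair bits. Call the resulting $p_1=4s\ell$ vertices *columns*.

Draw $M\sim\mathrm{Bin}(p_1-s,1/2)$. With probability tending to one, $M\ge s\ell-s$; otherwise proceed arbitrarily. Give diagonal bit one to all old columns and to $M-(s\ell-s)$ new columns, and give zero to the rest. Then permute the columns uniformly.

The set $S$ of clique columns is now uniform, and its diagonal bits are ones. Given $S$, the other diagonal ones form a uniform set of size $M$. Up to total variation $o(1)$, the diagonal bits outside $S$ are therefore independent and fair. They are also independent of the off-diagonal bits.

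Convert the diagonal bits with mean $\mu$. For $i<j$, convert the edge bit with mean $\sqrt2\mu$ to obtain $x_{ij}$. With fresh $\zeta_{ij}\sim N(0,1)$, set

$$A_{ij}=(x_{ij}+\zeta_{ij})/\sqrt2,\qquad A_{ji}=(x_{ij}-\zeta_{ij})/\sqrt2.$$

Up to total variation $o(1)$, this gives

$$A=\mu s\,vv'+W,\qquad v=s^{-1/2}\mathbf 1_S, \tag{8}$$

with $W$ standard. Only edges between columns have been used.

### A.4. From estimators to tests

Keep $(U,Y)$ and $\alpha$ as in Section A.2. In the next two propositions, $\widehat\beta$ is any efficient estimator with a bounded number of columns.

**Proposition 1.** *Assume (PC-B), $p\ge s^{2+\epsilon}$ and $\gamma^2\max(\sqrt n,\alpha n)\le s^{1-\epsilon}$. There is a random $p\times r$ matrix $V$ with orthonormal columns, supported on at most $s/2$ of the first $p/2$ rows, with the following property. If $\widehat\beta$ is computed from $n$ independent copies of $(\gamma VU+\xi,Y)$, given $V$, then*

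$$\mathbb P\{\|P_{\widehat\beta}V\|_{\mathrm F}^2\le s^{-1}\log^5s\}\to1. \tag{9}$$

*Proof.* Set

$$s_0=\lfloor s/2r\rfloor,\quad p_0=\lfloor p/2r\rfloor,\quad K=m=\lceil\sqrt n\rceil,\quad\ell=\lceil Ks^{\epsilon/2}\rceil .$$

Take a bipartite instance with $K+1$ row parts of size $\ell$, with $rp_0$ columns, and with $rs_0$ planted columns. It satisfies the conditions of (PC-B), and (4) holds with $\eta=\epsilon/3$.

(1) *One trial.* Permute the columns at random, cut them into $r$ equal groups, and convert the bits. Apply the algorithm of Lemma 3 to the first $K$ row parts. Keep $n$ observations, pad them to dimension $p$ with standard noise, and compute $\widehat\beta$.

Let $F_a$ be the span of the columns of $\widehat\beta$ restricted to group $a$. Report a clique if, for some $a$, some row of the held-out part has a projection on $F_a$ of length exceeding $\log s$.

(2) *The null.* The held-out rows are standard and independent of the $F_a$, whose dimensions are bounded. One trial therefore reports a clique with probability at most $e^{-c\log^2s}$.

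(3) *The alternative.* Call a trial balanced if each group contains $s_0$ planted columns. By log-concavity of binomial coefficients, this is a most likely vector of counts. Its probability is thus at least $(s+1)^{-r}$.

In a balanced trial the $S_a$ are uniform, which defines the distribution of $V$. By Lemma 3, the sample has the stated distribution up to $o(1)$. The planted held-out row has mean $\mu\sqrt{s_0}v_a$ in group $a$, and its noise is independent of $(V,\widehat\beta)$. Except with probability $o(1)$, a clique is reported whenever

$$\max_a\|P_{F_a}v_a\|\ge2\log^2s/\sqrt{s_0}. \tag{10}$$

(4) *Repetition.* Run $(s+1)^{r+1}$ trials with independent permutations, and report a clique if any trial does. Under the null this has probability $o(1)$. Under the alternative, a balanced trial exists with probability tending to one. The permutations are independent of the background edges, so step (3) applies to the first such trial.

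By (PC-B), event (10) has probability tending to zero. Finally, $\|P_{\widehat\beta}v_a\|\le\|P_{F_a}v_a\|$, because $v_a$ is supported in group $a$. This proves (9). ∎

**Proposition 2.** *Assume (PC-P), $r=1$, $p\ge s^2/\tau^2$ and $\tau^2\max(s,\sqrt n,\alpha n)\le s^{1-\epsilon}$. There is a random $s$-sparse unit vector $V=v$ for which (9) holds when the observations are copies of $(\tau Uv+\zeta,Y)$, with $\zeta\sim N(0,I_p-\tau^2vv')$ independent of $(U,Y)$.*

*Proof.* Set

$$K=\lceil\max(s,\sqrt n)\rceil,\quad m=\lceil n/K\rceil,\quad\ell=\lceil Ks^{\epsilon/2}\rceil .$$

Take a graph with $K+1+s$ parts of size $\ell$, as allowed by (PC-P). Use the last $s$ parts to construct the columns and the matrix (8). For large $s$, $p_1=4s\ell\le Cs^{2-\epsilon/2}/\tau^2\le p$.

The edges from the first $K$ parts to the columns give the input of Lemma 3, with $s_0=s$. Take $\gamma^2=2\tau^2$. Since $m\le\ell$ and $\alpha\le1$,

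$$\gamma^2(m+\ell+\alpha m\ell)\le C\tau^2(\ell+\alpha ns^{\epsilon/2})\le Cs^{1-\epsilon/2},$$

so (4) holds. Also $\sqrt n+\sqrt{p_1}\le3\ell$, so (7) holds with $\theta_i\equiv-2\tau^2$.

Given the clique, the outputs of Lemmas 3 and 4 use independent noise. Add their predictor vectors and divide by $\sqrt2$. This way of combining a mean shift and a negative spike is due to Brennan and Bresler (2020). After padding, the sample has the required distribution up to $o(1)$.

The edges from part $K+1$ to the columns have not been used. With them, the test in steps (1)–(3) above gives (9). ∎

**Proof of Theorem 4.** Put $\ell=\lceil s^{1+\epsilon/2}\rceil$, and take an instance of (PC) with $2s\ell$ vertices and clique size $2s$. Split the vertices at random into two halves. With probability at least $1/(2s+1)$, each half contains $s$ clique vertices.

Use one half to construct (8), for which $p_1\le p$. Draw the responses and apply Lemma 4 with $\theta_i=\theta_{Y_i}$. Condition (7) holds because $\theta(\sqrt n+\sqrt{p_1})\le Cs^{1-\epsilon/2}$.

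Use the other half as held-out rows, and repeat the trial $(2s+1)^2$ times. The argument of Proposition 1 gives (9) with $V=v$. Averaging over $v$ proves the theorem. ∎

### A.5. Approximation of regular links

The next lemma uses a truncated backward heat expansion, a method that Lou, Bresler and Pananjady (2025) used for reductions from a Gaussian source.

**Lemma 5.** *Let $q$ be regular and let $J$ be a positive integer. Let $\xi$ be standard on a given set of coordinates and zero on the others. For every $\sigma\le1$ there is a Markov kernel $\widetilde q$ such that*

$$\int|\mathbb E\widetilde q(y\mid z+\sigma\xi)-q(y\mid z)|\,d\nu(y)\le C\sigma^{2J}e^{C\|z\|},$$

*where $C$ depends only on $q$ and $J$.*

*Proof.* By (1), Taylor's formula and Fubini's theorem, $z\mapsto q(\cdot\mid z)$ is smooth as a map into $L^1(\nu)$. Each derivative grows at most exponentially. Let $\Delta$ be the Laplacian in the given coordinates, and put

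$$q_t=\sum_{j=0}^{J-1}\frac{(-t/2)^j}{j!}\Delta^jq .$$

Then $\int q_t\,d\nu=1$. By the heat equation and telescoping,

$$\frac{d}{dt}\mathbb Eq_t(\cdot\mid z+\sqrt t\,\xi)=\frac{(-t/2)^{J-1}}{2(J-1)!}\,\mathbb E\Delta^Jq(\cdot\mid z+\sqrt t\,\xi).$$

Integrating over $[0,\sigma^2]$ proves the asserted bound for the signed kernel $k=q_{\sigma^2}$.

Write $k=q(1+w)$, where $|w|\le\sigma^2\sum_{j=1}^{J-1}|\Delta^jq|/q$. The negative part satisfies $k_-\le q|w|^J$, so (1) gives $\int k_-\,d\nu\le C\sigma^{2J}e^{C\|z\|}$. The Markov kernel $\widetilde q=k_+/\int k_+\,d\nu$ satisfies $\int|\widetilde q-k|\,d\nu\le2\int k_-\,d\nu$. Evaluating this at $z+\sigma\xi$ and averaging finishes the proof. ∎

**Lemma 6.** *If two links are at total variation distance $\delta$, their values of $\lambda$ differ by at most $C\delta^{1/4}$, where $C$ depends only on $d$.*

*Proof.* We have $d-\lambda(\Pi)=\min_g\mathbb E_\Pi\|Z-g(Y)\|^2$. Let $\widetilde g$ be the minimizer for the other link $\widetilde\Pi$, and let $\pi$ be the projection onto the ball of radius $t$. Since $\pi$ is a contraction with bounded range,

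$$\mathbb E_\Pi\|\pi(Z)-\pi(\widetilde g(Y))\|^2\le d-\lambda(\widetilde\Pi)+4t^2\delta .$$

Also $\mathbb E\|Z-\pi(Z)\|^2\le C/t^2$. Taking $t=\delta^{-1/4}$ gives

$$\{d-\lambda(\Pi)\}^{1/2}\le\{d-\lambda(\widetilde\Pi)\}^{1/2}+C\delta^{1/4}.$$

Square this inequality and then exchange the two links. ∎

### A.6. Completion of the proofs

Let $(U,Y)$ define a $\tau$-smoothed link, and put $\gamma^2=\tau^2/(1-\tau^2)$. Then $X=\gamma VU+\xi$ is Gaussian with $\Sigma=I+\gamma^2VV'$, whose largest eigenvalue is $(1-\tau^2)^{-1}$. For $\beta=V/\sqrt{1+\gamma^2}$,

$$\beta'X=\tau U+\sqrt{1-\tau^2}\,V'\xi .$$

The vector $(I-VV')X$ is independent of $(\beta'X,Y)$. Hence $(X,Y)$ follows the given link. Moreover, for each column $\beta_a$,

$$\|P_{\Sigma^{1/2}\widehat\beta}\Sigma^{1/2}\beta_a\|^2=\sup_{b\in\mathrm{span}\,\widehat\beta}\frac{(\beta_a'\Sigma b)^2}{b'\Sigma b}\le(1+\gamma^2)\|P_{\widehat\beta}v_a\|^2. \tag{11}$$

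**Proof of Theorem 2.** Here $\gamma$ is constant, and $\alpha=\lambda/\tau^2$ by (2). Proposition 1 applies with $\epsilon/4$ in place of $\epsilon$. By (9) and (11), the loss tends to one in probability under the prior on $V$. ∎

**Proof of Theorem 1.** We may assume $r=d-d_*>0$. Rotating the index preserves the loss, the sparsity and both classes of links. We may therefore write $Z=(Z^{(1)},Z^{(2)})$, where $Z^{(1)}$ holds the coordinates in $\mathcal V_*$.

Regard $Y^*=(Y,Z^{(1)})$ as the response and $Z^{(2)}$ as the index. By Lemma 1, this reduced link has $\lambda=0$.

In case 2 the reduced link is $\tau$-smoothed, so $\alpha=0$ and $\gamma$ is constant.

In case 1, apply Lemma 5 to the coordinates of $Z^{(2)}$, with $\sigma=s^{-\epsilon/8}$. Replace $Y$ by a draw from $\widetilde q(\cdot\mid Z^{(1)},Z^{(2)}+\sigma\xi)$. For a large fixed $J$, this changes the link by at most $n^{-4}s^{-1}$ in total variation. The new reduced link is $(1+\sigma^2)^{-1/2}$-smoothed, which corresponds to $\gamma^2=s^{\epsilon/4}$. By Lemma 6 and (2), $\alpha n=O(1)$.

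In both cases $1+\gamma^2\le\kappa$ for large $s$, and Proposition 1 applies with $\epsilon/4$. Given one of its observations, overwrite the last $d_*$ predictor coordinates, which are pure noise, with $Z^{(1)}$. Keep $Y$ as the response. Since $Z^{(1)}$ is standard and independent of $(U,\xi)$, the predictor remains $N(0,\Sigma)$.

Let $\beta$ consist of those $d_*$ coordinate vectors and the columns of $V/\sqrt{1+\gamma^2}$. It has at most $s$ nonzero rows. The resulting sample is within total variation $n^{-3}s^{-1}$ of a sample from the member of $\mathcal P(\Pi;s,p,\kappa)$ with parameters $(\beta,\Sigma)$.

Apply the given estimator to this sample. By (9) and (11), the last $r$ columns of $\beta$ contribute $o_P(1)$ to the squared norm in $L_\rho$. The others contribute at most $d_*$. Thus $L_\rho\ge1-d_*/d-o_P(1)$. The loss is bounded, so averaging over $V$ proves the theorem. ∎

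**Proof of Theorem 3.** In Proposition 2 the predictor is $N(0,I_p)$, and the link with $\beta=v$ is the $\tau$-smoothed link defined by $(U,Y)$. Since $\tau^2\alpha=\lambda$, that proposition with $\epsilon/2$ proves the smoothed case.

For a regular family, put

$$\tau_0=\tau s^{\epsilon/8},\qquad\sigma=s^{-\epsilon/8}\sqrt{1-\tau_0^2}.$$

Then $\tau Z+\sigma\xi=s^{-\epsilon/8}(\tau_0Z+\sqrt{1-\tau_0^2}\,\xi)$. Lemma 5 therefore gives a $\tau_0$-smoothed link $\widetilde\Pi$ within total variation $n^{-4}s^{-1}$ of $\Pi$.

Lemma 6 gives $n\lambda(\widetilde\Pi)\le s^{1-\epsilon}+C$. Also $\tau_0^2\max(s,\sqrt n)\le s^{1-\epsilon/4}$ and $p\ge s^2/\tau_0^2$. Proposition 2 applies to $\widetilde\Pi$ with $\epsilon/4$. The distributions of the two samples differ by $o(1)$, so its conclusion holds for $\Pi$. ∎

## APPENDIX B: PROOFS OF THEOREMS 5 AND 6

### B.1. A regression bound

**Lemma 7.** *Let $T^0$ be a function of $(Z,Y)$ with $\mathbb E(T^0)^2\le1$ and $\mathbb E\{(T^0)^2\|Z\|^2\}\le C\log p$. Put $b=\beta\,\mathbb E(ZT^0)$, let $R_1\ge\sqrt s\,\|\mathbb E(ZT^0)\|$, and set $\delta=R_1\sqrt{\kappa\log p/n}$. As $n\to\infty$, uniformly over the model and over functions $T$ of $(X,Y)$,*

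$$\|\widehat b(T)-b\|_\Sigma^2=O_P\{\delta+\delta^2+\mathbb E(T-T^0)^2\}.$$

*Proof.* Since $\|b\|_1\le\sqrt s\|b\|_\Sigma\le R_1$, the vector $b$ is feasible. The residual $e=T^0-b'X$ is a function of $(Z,Y)$. It satisfies $\mathbb E(Ze)=0$, $\mathbb Ee^2\le1$ and $\mathbb E(e^2\|Z\|^2)\le C\log p$.

Write $X=\Sigma\beta Z+W$, with $W$ Gaussian and independent of $(Z,Y)$. The rows of $\Sigma\beta$ have norm at most $\sqrt\kappa$, and the coordinates of $W$ have variance at most $\kappa$. Chebyshev's inequality for the first term and a conditional Gaussian union bound for the second give

$$\Big\|n^{-1}\sum_ie_iX_i\Big\|_\infty=O_P(\sqrt{\kappa\log p/n}).$$

Put $h=\widehat b(T)-b$, so that $\|h\|_1\le2R_1$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Optimality in (3) yields

$$\|h'X\|_n^2\le O_P(\delta)+2\|T-T^0\|_n\|h'X\|_n .$$

By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn}$, every $h$ satisfies

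$$\|h'X\|_n\ge\tfrac14\|h\|_\Sigma-9\sqrt{\kappa\log p/n}\,\|h\|_1 .$$

The last two displays and Markov's inequality prove the lemma. ∎

### B.2. Proof of Theorem 5

*Part 1.* For a matrix $Q$ with fewer than $d_*$ orthonormal columns, all in $\mathcal V_*$, put

$$w_{y,z}(Q)=\mathbb E[Z\,\mathbf 1\{Y\le y,\ Q'Z\le z\}].$$

By Lemma 1, this vector lies in $\mathcal V_*$.

Suppose that $(I-QQ')w_{y,z}(Q)$ vanished at all dyadic $(y,z)$. Then $\mathbb E(Z\mid Y,Q'Z)$ would lie in the span of $Q$, contrary to the minimality in Lemma 1. Each $w_{y,z}$ is continuous in $Q$, and the grids $\mathcal G_L$ increase. By compactness, there are $L_0$ and $c>0$ such that, for all these $Q$ and all $L\ge L_0$,

$$\max_{(y,z)\text{ on the grid}}\|(I-QQ')w_{y,z}(Q)\|\ge c. \tag{12}$$

We claim that after $j\le d_*$ rounds, $\|\Sigma^{1/2}(\widehat B-\beta Q)\|=o_P(1)$ uniformly, for some $Q$ with $j$ orthonormal columns in $\mathcal V_*$. Here $Q$ depends on the data only through the folds already used. The claim is empty for $j=0$.

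Suppose that it holds for some $j<d_*$, and condition on those folds. For each grid point take $T^0=\mathbf 1\{Y\le y,Q'Z\le z\}$. Since $Q'Z$ is standard and $\widehat B'X-Q'Z$ is small in $L^2$, we have $\mathbb E(T-T^0)^2=o_P(1)$. By Lemma 7, each of the finitely many solutions is within $o_P(1)$ of $\beta w_{y,z}(Q)$ in $\|\cdot\|_\Sigma$.

The independent fold in Step 2 estimates all the required inner products with error $o_P(1)$. The selected residual is therefore within $o_P(1)$ of some $\beta(I-QQ')w_{y,z}(Q)$. By (12), its length is at least $c-o_P(1)$. Normalizing proves the claim for $j+1$.

At $j=d_*$ we obtain $L_\rho\le1-d_*/d+o_P(1)$. Later columns cannot increase the loss.

*Part 2.* For a rational $p\times d$ matrix $B$ with at most $s$ nonzero rows, consider the supremum distance between the empirical distribution function of $(B'X,Y)$ and that of $\Pi$. Let $\widehat\beta$ minimize this distance to within $1/n$.

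The sets involved are intersections of $d+1$ halfspaces with $s$-sparse normals, so their VC dimension is $O(s\log p)$. By uniform convergence, the population distribution function of $(\widehat\beta'X,Y)$ is within $o_P(1)$ of that of $\Pi$. It suffices to show that $L_\rho(B,\beta)\to0$ along any deterministic sequence of models and matrices for which $(B'X,Y)$ converges in distribution to $\Pi$.

Along such a sequence, $B'\Sigma B\to I_d$. Pass to a subsequence on which $B'\Sigma\beta\to A$, where $\|A\|\le1$. Then $(AZ+N,Y)\sim\Pi$, with $N\sim N(0,I-AA')$ independent of $(Z,Y)$. By iteration, the same statement holds for every power of $A$, and hence for a limit point $A_\infty$ of these powers.

If $|\det A|<1$, then $u'A_\infty=0$ for some unit vector $u$. The representation with $A_\infty$ then shows that, under $\Pi$, $u'Z$ is independent of $((I-uu')Z,Y)$. This contradicts structural dimension $d$. Thus $A$ is orthogonal, and the loss tends to zero. ∎

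### B.3. Proof of Theorem 6

*Part 1.* Take $T=T^0=g(Y)/\sqrt\lambda$ and $R_1=\sqrt{s\lambda}$, so that $b=\sqrt\lambda\,\beta$. Split according to whether $Z^2\le t$. The inequalities of Hölder and Jensen give

$$\mathbb E\{g(Y)^2Z^2\}\le t\lambda+Ce^{-t/4}.$$

Choosing $t=4\log(1/\lambda)$ verifies the moment condition of Lemma 7, because $\lambda\ge1/n$. Since $\delta/\lambda=\{\kappa s\log p/(n\lambda)\}^{1/2}\to0$, that lemma gives $\|\widehat b(T)/\sqrt\lambda-\beta\|_\Sigma=o_P(1)$.

*Part 2.* With $T=\mathbf 1\{Y\le y_0\}$,

$$\mathbb E\{T(XX'-I_p)\}=\mathbb E\{T(Z^2-1)\}\,\beta\beta'.$$

By Bernstein's inequality, every entry of the sample version has error at most $t=C\sqrt{\log p/n}$, with probability tending to one. Set to zero the entries of absolute value at most $t$. At most $s^2$ population entries are nonzero, so the resulting Frobenius error is at most $2st=o(\tau^2)$. The leading singular vector of the thresholded matrix is therefore consistent for $\beta$, up to sign. ∎

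## REFERENCES

ARPINO, G. and VENKATARAMANAN, R. (2023). Statistical-computational tradeoffs in mixed sparse linear regression. In *Conference on Learning Theory*.

BERTHET, Q. and RIGOLLET, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

BRENNAN, M. and BRESLER, G. (2020). Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*.

BRENNAN, M., BRESLER, G. and HULEIHEL, W. (2019). Universality of computational lower bounds for submatrix detection. In *Conference on Learning Theory*.

CHEN, S., WU, B., LU, M., YANG, Z. and WANG, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

COOK, R. D. and WEISBERG, S. (1991). Discussion of sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 328–332.

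DAMIAN, A., LEE, J. D. and BRUNA, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

DAMIAN, A., PILLAUD-VIVIEN, L., LEE, J. D. and BRUNA, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

FAN, J., LIU, H., WANG, Z. and YANG, Z. (2018). Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996.

GAO, C., MA, Z. and ZHOU, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* **45** 2074–2101.

HUANG, D., TIAN, S. and LIN, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

LI, B. and WANG, S. (2007). On directional regression for dimension reduction. *J. Amer. Statist. Assoc.* **102** 997–1008.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

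LIN, Q., LI, X., HUANG, D. and LIU, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

LIN, Q., ZHAO, Z. and LIU, J. S. (2019). Sparse sliced inverse regression via lasso. *J. Amer. Statist. Assoc.* **114** 1726–1739.

LOU, M., BRESLER, G. and PANANJADY, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

MA, Z. and WU, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43** 1089–1116.

PLAN, Y. and VERSHYNIN, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* **62** 1528–1537.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11** 2241–2259.

SONG, M. J., ZADIK, I. and BRUNA, J. (2021). On the cryptographic hardness of learning single periodic neurons. In *Advances in Neural Information Processing Systems*.

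TAN, K., SHI, L. and YU, Z. (2020). Sparse SIR: Optimal rates and adaptive estimation. *Ann. Statist.* **48** 64–85.

TROIANI, E., DANDI, Y., DEFILIPPIS, L., ZDEBOROVÁ, L., LOUREIRO, B. and KRZAKALA, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. In *Artificial Intelligence and Statistics*.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press, Cambridge.
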